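# A Short Unified Proof, with Four Corrections, of the HyperLTL Characterizations of Observational Properties for Partially-Observed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yin and Li (arXiv:2205.01392) state HyperLTL characterizations of nine observational properties for finite, live discrete-event systems without unobservable cycles. We give a short common proof under the same assumptions. State estimates are translated into traces once, and one compactness lemma replaces the separate constructions of infinite runs. This proves five characterizations exactly as stated: diagnosability, I-detectability, delayed detectability, current-state opacity and infinite-step opacity. The other four, for predictability, strong detectability, weak detectability and initial-state opacity, are false as stated. For each we give a two-state counterexample, prove the valid implication, and prove a corrected equivalence with the same quantifier prefix and no further assumption. The corrected formula for strong detectability counts up to the square of the number of states, and the one for weak detectability uses the Kripke structure originally introduced for opacity.

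**Index Terms:** Discrete-Event Systems, Partial Observation, HyperLTL, König's Lemma.

## I. Introduction

### A. Motivation

An observer of a discrete-event system (DES) reasons from a finite record of observations. Diagnosability [3], predictability [4], detectability [5] and opacity describe what can be inferred from such records; see [6] for a survey. The logic HyperLTL [2], by contrast, compares infinite traces. An encoding of these properties in HyperLTL must therefore justify a passage from finite to infinite behavior.

The main result of Zhao, Yin and Li [1] is a family of nine such encodings, each with its own proof. We carry out the passage once. Doing so shortens the argument and shows where the passage is not valid.

### B. Related Works

The closest work is [1]. The two Kripke structures, the device of marking an instant by a pause, and all unstarred formulae below come from that paper. Our statements about it refer to the arXiv version of May 2022. We have not examined the text of the journal version.

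Comparing two runs with the same observation is the twin-plant idea [7], [8], and the treatment of diagnosability through infinite runs is classical [9]. Our compactness lemma is an instance of König's lemma [10], a standard tool for this purpose. The pumping argument for strong detectability is the one behind the detector [11] and the concurrent composition [12]. The latter also gives a unified algorithmic treatment of observational properties [13].

Epistemic temporal logic is another common language for diagnosis and opacity [14], but its expressive power is incomparable with that of HyperLTL [15]. Cui et al. [16] use finite-trace analogues of several formulae of [1] for stochastic systems. Their horizon is fixed, so no passage to infinite traces arises.

### C. Our Results and Contributions

For finite, live systems without unobservable cycles, we prove Theorems 1–9, numbered as in [1].

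| Theorem | Property | Statement in [1] | Formula proved here |
|---|---|---|---|
| 1 | Diagnosability | true | unchanged |
| 2 | Predictability | false | one conjunct added |
| 3 | I-detectability | true | unchanged |
| 4 | Strong detectability | false | new, prefix $\forall\forall$ |
| 5 | Weak detectability | false | new, prefix $\exists\forall$, on the modified structure |
| 6 | Delayed detectability | true | unchanged |
| 7 | Initial-state opacity | false | one conjunct moved |
| 8 | Current-state opacity | true | unchanged |
| 9 | Infinite-step opacity | true | unchanged |

In each false case, the property implies the original formula but the converse fails. Thus we prove fourteen of the eighteen implications claimed in [1], and we refute and repair the other four.

The proofs in [1] convert between strings and runs throughout. They build three pairs of ultimately periodic runs (Theorems 1, 3 and 6) and analyze four families of infinitely recurring estimates (Theorems 4, 5, 7 and 9). We need none of these seven constructions. Lemma 2 supplies every limit, and most theorems then follow by a short chain of equivalences. Pumping is used only to obtain explicit constants in corrected formulae. No result of [1] or of any other paper is assumed.

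### D. Organization

Section II fixes notation. Section III presents the Kripke structures and the common lemmas. Sections IV–VI derive the characterizations, and Section VII concludes.

## II. Preliminaries

### A. System Model

A DES is a finite automaton $G=(X,\Sigma,\delta,X_0)$ with partial transition function $\delta:X\times\Sigma\to X$ and initial states $X_0$. Its finite and infinite strings from $X_0$ form the languages $\mathcal L(G)$ and $\mathcal L^\omega(G)$. A mask $M:\Sigma\to\mathcal O\cup\{\epsilon\}$, extended letter by letter, gives the observation of a string. As in [1], we assume throughout:

- **A1.** Some event is enabled at every state.
- **A2.** Every cycle contains an event $\sigma$ with $M(\sigma)\ne\epsilon$.

Write $x\overset{\alpha}{\rightsquigarrow}y$ if $\delta(x,s)=y$ for some $s$ with $M(s)=\alpha$.

**Definition 1 (State Estimates).** For $\alpha\beta\in M(\mathcal L(G))$, the delayed-state estimate is
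$$\hat X(\alpha\mid\alpha\beta)=\{y:\ x\overset{\alpha}{\rightsquigarrow}y\overset{\beta}{\rightsquigarrow}z\text{ for some }x\in X_0,\ z\in X\}.$$
The current-state estimate is $\hat X(\alpha)=\hat X(\alpha\mid\alpha)$. The initial-state estimate is $\hat X_0(\alpha)=X_0\cap\hat X(\epsilon\mid\alpha)$.

These are the three estimates of [1]. All of them are nonempty.

### B. LTL and HyperLTL

Our formulae consist of quantifiers over two traces $\pi_1,\pi_2$, followed by an LTL formula that is read synchronously on both, starting at instant $0$. The atom $a^{\pi_i}$ says that $a$ labels the present position of $\pi_i$. The operators $\bigcirc$, $\lozenge$ and $\square$ mean next, eventually and always. The formula $p\,\mathcal U\,q$ requires $q$ at some present or future instant, and $p$ from the present up to but excluding that instant.

### C. Kripke Structure

A Kripke structure is a finite directed graph with initial states and a set of propositions labelling each state. A *path* is an infinite walk from any state. A *run* is a walk from an initial state, and a *trace* is the label sequence of an infinite run. We write $K\models\phi$ if $\phi$ holds with its quantifiers ranging over the traces of $K$. In our structures a trace determines its run, so we identify the two.

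## III. Partially-Observed DES in Kripke Structures

### A. Estimates as Sets of Trace Positions

**Definition 2 (Kripke Structure for DES [1]).** The initial states of $K_G$ are the pairs $(x,\epsilon)$ with $x\in\hat X(\epsilon)$. There is an edge $(x,o)\to(x',o')$ exactly when $o'\in\mathcal O$ and $x\overset{o'}{\rightsquigarrow}x'$. The state $(x,o)$ is labelled $\{x,o\}$, or $\{x\}$ if $o=\epsilon$. Let $Q$ be the set of reachable states.

For a trace $\pi=(x_0,\epsilon)(x_1,o_1)\cdots$, put $x_k(\pi)=x_k$ and $\alpha_n(\pi)=o_1\cdots o_n$. We allow $n=\omega$, which gives the entire observation. Write $\pi\sim_n\pi'$ if $\alpha_n(\pi)=\alpha_n(\pi')$. For finite $k\le n$, define
$$B_k^n(\pi)=\{x_k(\pi'):\pi'\sim_n\pi\}.$$
This set always contains $x_k(\pi)$. In formulae we abbreviate
$$\mathsf{obs}\equiv\bigwedge_{o\in\mathcal O}(o^{\pi_1}\leftrightarrow o^{\pi_2}),\qquad \mathsf{same}\equiv\bigwedge_{x\in X}(x^{\pi_1}\leftrightarrow x^{\pi_2}),\qquad X_0^\pi\equiv\bigvee_{x\in X_0}x^\pi .$$
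Thus $\pi_1\sim_n\pi_2$ says that $\mathsf{obs}$ holds at instants $0,\dots,n$.

**Lemma 1 (Translation).** Every finite walk in $K_G$ extends to a path. The finite and infinite observations of $G$ are exactly the words $\alpha_n(\pi)$. For $k\le n<\omega$,
$$\hat X(\alpha_k(\pi)\mid\alpha_n(\pi))=B_k^n(\pi).$$

*Proof.* By A2, any $|X|$ consecutive events include an observable one. With A1, this gives every state of $K_G$ a successor.

Given a string from $X_0$, choose for each $i$ any state that it visits while exactly $i$ symbols have been observed. These choices form a run with the same observation. Conversely, given a run, concatenate strings witnessing its initial state and its edges. The result is a string from $X_0$ with the same observation, which visits $x_i$ after exactly $i$ symbols. Since finite runs extend to traces, the claims follow. ∎

### B. From Finite to Infinite Horizons

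**Lemma 2 (Compactness).** Let $C_0,C_1,\ldots\subseteq Q\times Q$. Suppose that, for every $n$, some pair of paths lies in $C_i$ at each instant $i\le n$. Then some pair of paths lies in $C_i$ at every instant $i$.

*Proof.* Call a pair of finite walks of equal length *good* if, for every $n$, it extends to a pair of paths obeying $C_0,\dots,C_n$. The empty pair is good. A good pair has finitely many one-step extensions. If each failed for some $n$, the pair itself would fail for the largest of these $n$. So some extension is good, and we can continue forever. ∎

**Corollary 1.**

(a) For fixed $\pi$ and $k$, the sets $B_k^n(\pi)$ decrease with $n$ and equal $B_k^\omega(\pi)$ for all large $n$.

(b) Let $p,q$ be Boolean combinations of atoms. Some pair of traces satisfies $\square p\wedge\lozenge q$ if and only if, for every $n$, some pair of traces satisfies $q$ at some instant $k$ and $p$ at instants $0,\dots,k+n$.

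*Proof.* (a) The sets are finite, decrease, and contain $B_k^\omega(\pi)$. Suppose $y$ belongs to all of them. Let $C_i$ require the second path to carry the observation of $\pi$ at instant $i$, and also to be at $y$ when $i=k$. Lemma 2 gives a path meeting all these conditions. It is a trace, because only initial states carry $\epsilon$. Hence $y\in B_k^\omega(\pi)$.

(b) Necessity is immediate. For sufficiency, let $C_0$ consist of the pairs of states that satisfy $q$ and are reached by two runs of equal length along which $p$ holds throughout. For $i\ge1$, let $C_i$ consist of the pairs satisfying $p$. The suffixes from instant $k$ meet the hypothesis of Lemma 2. Precede the resulting paths by the runs that put their first pair in $C_0$. ∎

### C. Marking an Instant

**Definition 3 (Modified Kripke Structure [1]).** The structure $\tilde K_G$ keeps the states, initial states and edges of $K_G$. For each $q=(x,o)\in Q$, it adds a copy $q^c$ labelled $\{x,\tau\}$ and the edges $q\to q^c\to q$.

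For a trace $\pi=q_0q_1\cdots$ of $K_G$, the trace that *pauses at $k$* is
$$\pi^{(k)}=q_0\cdots q_k\,q_k^c\,q_k\,q_{k+1}\cdots .$$
It carries $\tau$ only at instant $k+1$. By construction, the traces $\pi^{(k)}$ are exactly the traces of $\tilde K_G$ satisfying
$$\lozenge_1\tau\equiv\lozenge\tau\wedge\square(\tau\to\bigcirc\square\neg\tau).$$

**Lemma 3 (Simultaneous Pauses).** Suppose that $\pi^{(k)}$ and a trace $\xi$ of $\tilde K_G$ satisfy $\mathsf{obs}$ on a finite or infinite initial interval. Then $\xi$ agrees on that interval with $\pi'^{(k)}$ for some trace $\pi'$ of $K_G$.

*Proof.* Both traces start at original states. From an original state, the only step showing no observation is the step to its copy. From a copy there is only one step. Hence the two traces enter and leave copies together on the interval. Delete the pause from this part of $\xi$, and extend the result by Lemma 1 if it is finite. ∎

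## IV. Diagnosability & Predictability in HyperLTL

Let $\Sigma_F\subseteq\Sigma$ be the fault events. As in [1], $X$ is partitioned into normal states $X_N$ and fault states $X_F$, and a string from $X_0$ ends in $X_F$ exactly when it contains a fault event. Faults are therefore *permanent*: on a path of $K_G$, only fault states follow a fault state. Put $F^\pi\equiv\bigvee_{x\in X_F}x^\pi$.

**Definition 4 (Diagnosability).** $G$ is *diagnosable* if there is an $n$ such that $\hat X(M(st))\subseteq X_F$ whenever $st\in\mathcal L(G)$, the string $s$ ends with its first fault event, and $|M(t)|\ge n$.

A *boundary state* is a normal state at which a fault event is enabled. An *indicator state* is a normal state from which all sufficiently long strings end in $X_F$. Let $\mathfrak I$ be the set of indicator states.

**Definition 5 (Predictability).** $G$ is *predictable* if every string from $X_0$ to a boundary state has a prefix $t$ with $\hat X(M(t))\subseteq\mathfrak I$.

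### A. Diagnosability in HyperLTL

**Theorem 1 (HyperLTL for Diagnosability).** $G$ is diagnosable if and only if $K_G\models\phi_{dia}$, where
$$\phi_{dia}=\forall\pi_1.\forall\pi_2.\,[(\lozenge F^{\pi_1}\wedge\square\mathsf{obs})\to\lozenge F^{\pi_2}].$$

*Proof.* The words $M(st)$ in Definition 4 are exactly the words $\alpha\beta$ with $|\beta|\ge n$ for which $\hat X(\alpha\mid\alpha\beta)$ meets $X_F$. In one direction, take $\alpha=M(s)$. In the other, cut a witnessing string after its first fault.

By Lemma 1, diagnosability therefore fails exactly when, for every $n$, there are instants $k$ and $m\ge k+n$ and traces $\pi_1\sim_m\pi_2$ with $x_k(\pi_1)\in X_F$ and $x_m(\pi_2)\in X_N$. By permanence, the last condition says that $\pi_2$ is normal at $0,\dots,m$. Corollary 1(b), with $p=\mathsf{obs}\wedge\neg F^{\pi_2}$ and $q=F^{\pi_1}$, shows that this is equivalent to $K_G\not\models\phi_{dia}$. ∎

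### B. Predictability in HyperLTL

A fault that can occur before the first observation leaves no time for an alarm. The first conjunct below excludes this case.

**Theorem 2 (HyperLTL for Predictability, Corrected).** $G$ is predictable if and only if $K_G\models\phi^*_{pre}$, where
$$\phi^*_{pre}=\forall\pi_1.\forall\pi_2.\,[\neg F^{\pi_1}\wedge((\mathsf{obs}\ \mathcal U\,F^{\pi_1})\to\lozenge F^{\pi_2})].$$

*Proof.* We first restate the two definitions involved.

(i) *If $(x,o)\in Q$ and $x$ is normal, then $x\in\mathfrak I$ exactly when every path from $(x,o)$ reaches a fault state.* Necessity holds because each edge uses at least one event. If $x\notin\mathfrak I$, there are arbitrarily long fault-free strings from $x$. By A2 they give arbitrarily long normal walks, and Lemma 2 gives a normal path.

(ii) *$G$ is predictable exactly when every $\alpha$ with $\hat X(\alpha)\cap X_F\ne\emptyset$ has a proper prefix $\beta$ with $\hat X(\beta)\subseteq\mathfrak I$.* A faulty string observed as $\alpha$ passes a boundary state, so predictability supplies a prefix $\beta$. It is proper because $\mathfrak I\subseteq X_N$. Conversely, if $s$ reaches a boundary state enabling a fault $f$, take $\alpha=M(sf)$. Each proper prefix of $\alpha$ is the observation of a prefix of $s$.

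($\Rightarrow$) Since $\epsilon$ has no proper prefix, (ii) gives $\neg F^{\pi_1}$. Suppose that $F^{\pi_1}$ holds at $k$ and $\mathsf{obs}$ holds before $k$. By (ii), some $j<k$ satisfies $x_j(\pi_2)\in\hat X(\alpha_j(\pi_1))\subseteq\mathfrak I$. Now (i) gives $\lozenge F^{\pi_2}$.

($\Leftarrow$) It suffices to check (ii) for a prefix-minimal $\alpha$, say of length $k$. Choose $\pi_1$ with $\alpha_k(\pi_1)=\alpha$ and $x_k(\pi_1)\in X_F$. The first conjunct gives $k\ge1$. For $\beta=\alpha_{k-1}(\pi_1)$, minimality gives $\hat X(\beta)\subseteq X_N$. Every trace $\pi_2$ extending a run with observation $\beta$ satisfies $\mathsf{obs}\ \mathcal U\,F^{\pi_1}$, so it reaches a fault, necessarily after instant $k-1$. By (i), $\hat X(\beta)\subseteq\mathfrak I$. ∎

The formula $\phi_{pre}$ of [1] omits $\neg F^{\pi_1}$. Hence it is always necessary for predictability, and it is sufficient when $\hat X(\epsilon)\subseteq X_N$. It is not sufficient in general.

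**Example 1.** Let $X=\{0,1\}$, $X_0=\{0\}$ and $X_F=\{1\}$. The transitions are $\delta(0,f)=1$ and $\delta(1,a)=1$, where $f$ is an unobservable fault and $M(a)=a$. The only traces are $(0,\epsilon)(1,a)^\omega$ and $(1,\epsilon)(1,a)^\omega$. Both reach a fault, so $\phi_{pre}$ holds. But the empty string reaches a boundary state, and $\hat X(\epsilon)=\{0,1\}\not\subseteq\{0\}=\mathfrak I$. So $G$ is not predictable.

## V. Detectability in HyperLTL

**Definition 6 (Detectability).** With finite observations ranging over $M(\mathcal L(G))$, the system is:

- *I-detectable* if, for some $n$, $|\hat X_0(\alpha)|=1$ whenever $|\alpha|\ge n$;
- *strongly detectable* if, for some $n$, $|\hat X(\alpha)|=1$ whenever $|\alpha|\ge n$;
- *weakly detectable* if $|\hat X(\alpha)|=1$ for all sufficiently long prefixes $\alpha$ of some word in $M(\mathcal L^\omega(G))$;
- *delayed-detectable* if, for some $n$, $|\hat X(\alpha\mid\alpha\beta)|=1$ whenever $|\beta|\ge n$.

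### A. I-Detectability in HyperLTL

**Theorem 3 (HyperLTL for I-Detectability).** $G$ is I-detectable if and only if $K_G\models\phi_{id}$, where
$$\phi_{id}=\forall\pi_1.\forall\pi_2.\,[(X_0^{\pi_1}\wedge X_0^{\pi_2}\wedge\square\mathsf{obs})\to\mathsf{same}].$$

*Proof.* By Lemma 1, I-detectability fails exactly when, for every $n$, two traces $\pi_1\sim_n\pi_2$ start at distinct states of $X_0$. By Lemma 2, with $C_0$ expressing the starting condition and every other $C_i$ expressing $\mathsf{obs}$, this holds exactly when one pair works for all $n$. That is the negation of $\phi_{id}$. ∎

### B. Strong/Weak Detectability in HyperLTL

The formulae $\phi_{sd}$ and $\phi_{wd}$ of [1] have the body $\square\mathsf{obs}\to\lozenge\square\mathsf{same}$, with prefixes $\forall\pi_1\forall\pi_2$ and $\exists\pi_1\forall\pi_2$ respectively. If the current-state estimates along $\pi_1$ are eventually singletons, Lemma 1 shows that this body holds for every $\pi_2$. So each formula is necessary for its property. Neither is sufficient.

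**Example 2.** Let $X=X_0=\{0,1\}$. For $i,j\in\{0,1\}$, let an event $\sigma_{ij}$ lead from $i$ to $j$, with $M(\sigma_{ij})=a_i$ and $a_0\ne a_1$. Each symbol reveals the state just left. Hence $\square\mathsf{obs}$ implies $\square\mathsf{same}$, and both formulae hold. Yet every current-state estimate is $\{0,1\}$, so the system is neither strongly nor weakly detectable.

A correct formula must also detect two traces that differ in state now and are told apart only later. This is expressed by
$$\mathsf{split}\equiv\mathsf{obs}\ \mathcal U\,(\mathsf{obs}\wedge\neg\mathsf{same}).$$

**Theorem 4 (HyperLTL for Strong Detectability, Corrected).** Let $N=|X|^2$. Then $G$ is strongly detectable if and only if $K_G\models\phi^*_{sd}$, where
$$\phi^*_{sd}=\forall\pi_1.\forall\pi_2.\ \neg\Big[\Big(\bigwedge_{0\le i<N}\bigcirc^i\mathsf{obs}\Big)\wedge\bigcirc^N\mathsf{split}\Big].$$

*Proof.* The bracket says that $\pi_1\sim_m\pi_2$ and $x_m(\pi_1)\ne x_m(\pi_2)$ for some $m\ge N$. By Lemma 1, the formula thus says that $|\hat X(\alpha)|=1$ whenever $|\alpha|\ge N$. This implies strong detectability.

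Conversely, suppose such a pair exists. Two instants $i<j\le m$ carry the same pair of states of $G$. The edges leaving $(x,o)$ depend only on $x$, so the segment $i+1,\dots,j$ can be repeated in both traces. This gives arbitrarily long observations whose estimates contain two states. ∎

For weak detectability, the pause can mark the instant from which the state is known.

**Theorem 5 (HyperLTL for Weak Detectability, Corrected).** $G$ is weakly detectable if and only if $\tilde K_G\models\phi^*_{wd}$, where
$$\phi^*_{wd}=\exists\pi_1.\forall\pi_2.\,[\lozenge_1\tau^{\pi_1}\wedge\neg(\mathsf{obs}\ \mathcal U\,(\tau^{\pi_1}\wedge\mathsf{split}))].$$

*Proof.* The first conjunct says that $\pi_1=\pi^{(k)}$ for some $\pi$ and $k$. The negated subformula says that the states differ at some instant $m\ge k+1$, with $\mathsf{obs}$ holding at $0,\dots,m$.

By Lemma 3, such a $\pi_2$ exists exactly when $x_j(\pi')\ne x_j(\pi)$ for some $j\ge k$ and $\pi'\sim_j\pi$. Indeed, deleting the pauses gives $j=\max(k,m-2)$, and inserting them gives $m=j+2$. So $\phi^*_{wd}$ says that, for some $\pi$ and $k$, the set $B_j^j(\pi)$ is a singleton for all $j\ge k$. By Lemma 1, this is weak detectability. ∎

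**Remark 1.** Weak detectability can also be expressed on $K_G$ itself, at exponential length. In $\phi^*_{sd}$, use the prefix $\exists\pi_1\forall\pi_2$ and take $N=2^{|X|}$. The resulting formula says that some infinite observation has singleton estimates from instant $N$ on, which implies weak detectability.

Conversely, let $\alpha\gamma$ be an infinite observation with singleton estimates from $\alpha$ on. Take a shortest $\alpha'$ with $\hat X(\alpha')=\hat X(\alpha)$. Since $\hat X(\beta o)$ depends only on $\hat X(\beta)$ and $o$, the prefixes of $\alpha'$ have distinct estimates. Hence $|\alpha'|<N$, and $\alpha'\gamma$ is the required observation.

### C. Delayed Detectability in HyperLTL

**Theorem 6 (HyperLTL for Delayed Detectability).** $G$ is delayed-detectable if and only if $K_G\models\phi_{dd}$, where
$$\phi_{dd}=\forall\pi_1.\forall\pi_2.\,[\square\mathsf{obs}\to\square\mathsf{same}].$$

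*Proof.* By Lemma 1, delayed detectability fails exactly when, for every $n$, there are an instant $k$ and traces $\pi_1\sim_{k+n}\pi_2$ whose states differ at $k$. Apply Corollary 1(b) with $p=\mathsf{obs}$ and $q=\neg\mathsf{same}$. ∎

## VI. Opacity in HyperLTL

Let $X_S\subseteq X$ be the secret states, and put $S^\pi\equiv\bigvee_{x\in X_S}x^\pi$. Each label contains exactly one state of $G$, so $\neg S^\pi$ says that the state is non-secret.

**Definition 7 (Opacity).** $G$ is *initial-state opaque*, *current-state opaque* or *infinite-step opaque* if, respectively, no initial-state, current-state or delayed-state estimate is contained in $X_S$.

### A. Initial-State Opacity in HyperLTL

**Theorem 7 (HyperLTL for Initial-State Opacity, Corrected).** $G$ is initial-state opaque if and only if $K_G\models\phi^*_{iso}$, where
$$\phi^*_{iso}=\forall\pi_1.\exists\pi_2.\,[(X_0^{\pi_1}\wedge S^{\pi_1})\to(X_0^{\pi_2}\wedge\neg S^{\pi_2}\wedge\square\mathsf{obs})].$$

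*Proof.* An initial-state estimate contained in $X_S$ is nonempty, so its observation is produced by a trace starting in $X_0\cap X_S$. By Lemma 1, opacity therefore says that $B_0^n(\pi)$ meets $X_0\setminus X_S$ for every such trace $\pi$ and every finite $n$. The formula says the same for $n=\omega$. The two are equivalent by Corollary 1(a). ∎

The formula $\phi_{iso}$ of [1] has $X_0^{\pi_2}$ in the antecedent instead. It follows from $\phi^*_{iso}$, and the two agree when $\hat X(\epsilon)=X_0$. Otherwise it holds vacuously, since $\pi_2$ can start outside $X_0$.

**Example 3.** In Example 1, put $X_S=\{0\}$. The only initial state is secret, so $G$ is not initial-state opaque. Nevertheless, $\pi_2=(1,\epsilon)(1,a)^\omega$ witnesses $\phi_{iso}$ for every $\pi_1$.

### B. Current-State Opacity in HyperLTL

The last two formulae use the abbreviations
$$\mathsf{secret}\equiv\lozenge_1\tau^{\pi_1}\wedge\square(\tau^{\pi_1}\to S^{\pi_1}),\qquad \mathsf{cover}\equiv\square(\tau^{\pi_1}\to(\tau^{\pi_2}\wedge\neg S^{\pi_2})).$$
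The first says that $\pi_1=\pi^{(k)}$ with $x_k(\pi)\in X_S$. The second then says that $\pi_2$ is at a non-secret copy at instant $k+1$.

**Theorem 8 (HyperLTL for Current-State Opacity).** $G$ is current-state opaque if and only if $\tilde K_G\models\phi_{cso}$, where
$$\phi_{cso}=\forall\pi_1.\exists\pi_2.\,[\mathsf{secret}\to((\mathsf{obs}\ \mathcal U\,\tau^{\pi_1})\wedge\mathsf{cover})].$$

*Proof.* For $\pi_1=\pi^{(k)}$, the consequent concerns only instants $0,\dots,k+1$. It forces $\mathsf{obs}$ at all of them, since copies carry no observation. By Lemma 3, a witness may be taken of the form $\pi'^{(k)}$. Such a trace is a witness exactly when $\pi'\sim_k\pi$ and $x_k(\pi')\notin X_S$.

The formula therefore says that $B_k^k(\pi)\not\subseteq X_S$ whenever $x_k(\pi)\in X_S$. The last condition can be dropped, because $x_k(\pi)\in B_k^k(\pi)$. By Lemma 1, this is current-state opacity. ∎

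### C. Infinite-Step Opacity in HyperLTL

**Theorem 9 (HyperLTL for Infinite-Step Opacity).** $G$ is infinite-step opaque if and only if $\tilde K_G\models\phi_{ifo}$, where
$$\phi_{ifo}=\forall\pi_1.\exists\pi_2.\,[\mathsf{secret}\to(\square\mathsf{obs}\wedge\mathsf{cover})].$$

*Proof.* By Lemma 3, the traces satisfying the consequent for $\pi_1=\pi^{(k)}$ are the $\pi'^{(k)}$ with $\pi'\sim_\omega\pi$ and $x_k(\pi')\notin X_S$. As in Theorem 8, the formula thus says that $B_k^\omega(\pi)\not\subseteq X_S$ for all $\pi$ and $k$. By Corollary 1(a), this is equivalent to $B_k^n(\pi)\not\subseteq X_S$ for all $\pi$ and all finite $n\ge k$. By Lemma 1, this is infinite-step opacity. ∎

## VII. Concluding Discussions

The sets $B_k^n(\pi)$ separate the instant $k$ being estimated from the length $n$ of the observation. When the delay $n-k$ grows without bound, compactness allows the finite horizon to be replaced by an infinite one. This accounts for Theorems 1, 3, 6, 7 and 9. Current-state estimates have delay zero, and $B_k^k(\pi)$ may be strictly larger than $B_k^\omega(\pi)$ at every instant, as in Example 2. This is why the original formulae for strong and weak detectability fail. The other two failures come from unobservable events before the first observation.

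The corrected formulae keep the original quantifier prefixes, so the grouping of the nine encodings by alternation depth in [1] is preserved. The cost is that $\phi^*_{sd}$ counts to $|X|^2$, and that weak detectability uses either $\tilde K_G$ or the longer formula of Remark 1. We do not claim that these costs are unavoidable.
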